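# A MINIMAL MULTIPLIER CONE FOR CONIC COMPLEMENTARITY CONSTRAINTS WITH DIFFERENTIABLE AND LIPSCHITZ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with finitely many equality and inequality constraints and a finite dimensional constraint $z\in N(y,D)$, where $D$ is closed and convex. Each function is either Lipschitz near the solution or Fréchet differentiable at it, and the equality constraints are continuous nearby. Assuming that $D$ is $C^2$-cone reducible at the solution, or that $z$ vanishes there, we prove a Fritz John rule whose multipliers lie in an explicit subcone of the limiting normal cone. At the vertex of the semidefinite complementarity set this subcone is given by $p\preceq0$, $pqp\succeq0$, and the rule is strictly stronger than M-stationarity even for linear data. At the vertex of the complementarity set of any closed convex cone, no smaller closed cone can be used. We also derive Karush-Kuhn-Tucker (KKT) conditions under constraint qualifications, and show that piecewise M-stationarity is a necessary condition for exactly two branches at the semidefinite vertex.

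**AMS subject classifications.** 49J52, 90C33, 90C46

**Key words.** multiplier rules, conic complementarity, M-stationarity, Fréchet differentiability, Michel-Penot subdifferential, Kakutani's theorem

## 1. Introduction

The Fritz John rule for smooth data has been generalized by two methods. Fixed point arguments allow equality constraints that are only differentiable at the solution and continuous near it (Halkin [7], Di [5]), but they usually rely on convexity of the abstract constraint set or of its approximation. Variational arguments allow an arbitrary closed set and yield the nonconvex limiting normal cone. However, they replace derivatives by subdifferentials, which may be larger.

Ye [15] studied problems containing both differentiable and Lipschitz functions and proved two Fritz John rules. The first admits differentiable equality constraints, but excludes Lipschitz ones and requires a hypertangent to the abstract set. The second admits any closed set and, in Asplund spaces, uses its limiting normal cone, but requires the binding constraints to be Lipschitz.

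A combination of the two methods cannot be taken for granted. Bressan [3] constructed two closed sets which meet in a single point although a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. Sussmann [13] deduced that maximum principles for non-Lipschitz differentiable data can fail with the Clarke or the limiting normal cone.

Complementarity sets fall between the two rules of [15]. They have no hypertangents, and their standard optimality condition, M-stationarity, is defined by the limiting normal cone. We ask whether M-stationarity remains necessary under the mixed assumptions of [15] when the abstract set is a complementarity set, possibly of a nonpolyhedral cone. Under assumption (B) below it does, and the proof gives a smaller cone than the limiting one.

Let $W$ be a closed subset of a Banach space $E$, let $D\subseteq R^m$ be closed and convex, and put
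$$X:=E\times R^m\times R^m,\qquad \Gamma:=\{(y,z):y\in D,\ z\in N(y,D)\}.$$
Here $T$ and $N$ are the Clarke tangent and normal cones, which for convex sets are those of convex analysis. The problem is
$$\begin{array}{lll}(\mathrm P)&\min&f(x)\\ &\text{s.t.}&g_i(x)\le0\ \ (i=1,\dots,I),\qquad h_j(x)=0\ \ (j=1,\dots,J),\\ &&\phi_k(x)\le0\ \ (k=1,\dots,K),\qquad \psi_l(x)=0\ \ (l=1,\dots,L),\\ &&x=(w,y,z)\in\Omega:=W\times\Gamma.\end{array}$$
Let $\bar x=(\bar w,\bar y,\bar z)$ be feasible, and let $I(\bar x)$ and $K(\bar x)$ index the binding inequalities. We use two assumptions.

**(A)** The functions $g_i$ $(i\in I(\bar x))$ and $h_j$ are Fréchet differentiable at $\bar x$, and the $h_j$ are continuous near $\bar x$. The functions $\phi_k$ $(k\in K(\bar x))$ and $\psi_l$ are Lipschitz near $\bar x$. The objective $f$ is Fréchet differentiable at $\bar x$ or Lipschitz near $\bar x$. The nonbinding constraint functions are continuous at $\bar x$, and $W$ has a hypertangent at $\bar w$.

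**(B)** Either $\bar z=0$, or $D$ is $C^2$-cone reducible at $\bar y$. The latter means that there are a closed convex cone $P$ and a $C^2$ map $\Xi$ into $R^m$, with $\Xi(\bar y)=0$ and $\nabla\Xi(\bar y)=\mathrm{Id}$, such that $D$ coincides with $\Xi^{-1}(P)$ near $\bar y$.

This form of reducibility follows from [2, Definition 3.135] by completing the reducing submersion to a diffeomorphism and making a linear change of variables. Polyhedra, second order cones, semidefinite cones and their products are reducible everywhere. Every closed convex cone is reducible at the origin.

Put $C:=T(\bar y,D)\cap\bar z^\perp$. Put $Q:=0$ if $\bar z=0$, and $Q:=\nabla^2\langle\bar z,\Xi\rangle(\bar y)$ otherwise. Our multiplier cones are
$$M(C):=cl\bigcup_{u\in C}N(u,C)\times T(u,C),\qquad \mathcal M:=\{(p,q):(p+Qq,q)\in M(C)\}.$$
We write $\partial^\diamond$ for the Michel-Penot subdifferential and, as in [15], $\hat N$ for the limiting normal cone.

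**THEOREM 1.1.** [Fritz John Condition] *Let $\bar x$ be a local optimal solution of* (P) *at which* (A) *and* (B) *hold. Then there are $\lambda\ge0$, $\alpha_i\ge0$, $\beta_j$, $\gamma_k\ge0$, $\eta_l$, not all zero, such that*
$$\begin{aligned}0\in{}&\lambda\partial^\diamond f(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\nabla g_i(\bar x)+\sum_{j=1}^J\beta_j\nabla h_j(\bar x)\\&+\sum_{k\in K(\bar x)}\gamma_k\partial^\diamond\phi_k(\bar x)+\sum_{l=1}^L\eta_l\partial^\diamond\psi_l(\bar x)+N(\bar w,W)\times\mathcal M.\end{aligned}\tag{1}$$
*Moreover $\mathcal M\subseteq\hat N((\bar y,\bar z),\Gamma)$.*

*Remark 1.* A constraint $H(w)\in N(G(w),D)$ is covered by adding the equations $G(w)=y$ and $H(w)=z$. Each component of $G$ and $H$ may be of either type. For $m=0$ the theorem is [15, Theorem 1.1] without the restriction $L=0$. Related Michel-Penot rules were given by Ioffe [9] and Ye [16].

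**THEOREM 1.2.** [Minimality of the Multiplier Cone] *Let $D=C$ be any closed convex cone, $E=\{0\}$ and $\bar x=0$, so that $\mathcal M=M(C)$. For every closed cone $M_0\subsetneq M(C)$ there is a problem* (P) *with linear data and optimal solution $0$ for which the Fritz John condition fails with $M_0$ in place of $\mathcal M$.*

The closest earlier results concern the nonnegative orthant, where $M(C)=\{(p,q):p_i\le0,\ p_iq_i\le0\ \forall i\}$. For this cone and differentiable data, Harder [8] proved the KKT form of (1) under a Guignard type qualification, by combining the multipliers of the finitely many polyhedral branches. Related notions are the $\mathcal Q_M$-stationarity of Benko and Gfrerer [1] and the piecewise M-stationarity of Wang and Biegler [14].

For semidefinite and second order cones, M-stationarity was established by Ding, Sun and Ye [6] and Ye and Zhou [17]. The cone $\mathcal M$ refines their conditions already for smooth data. Ma and Sun [10] used degree theory on reducible sets for a different purpose, the equivalence of the Aubin property and strong regularity. We do not know whether (1), with the limiting normal cone in place of $\mathcal M$, holds without (B).

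Section 2 collects preliminary facts, and §3 proves Theorem 1.1. Constraint qualifications are treated in §4. In §5 we compute the cone, determine the semidefinite branches for which piecewise M-stationarity is necessary, and prove Theorem 1.2.

## 2. Preliminaries

Finite dimensional spaces carry the Euclidean norm $|\cdot|$, with closed unit ball $\bar B$. We write $d_S$ for the distance to a set $S$, $S^\circ$ for the polar cone, $N^F$ for the Fréchet normal cone and $\Pi_D$ for the projection onto $D$. Our general references are [4, 12].

If $\varphi$ is Lipschitz near $\bar x$, then $\partial^\diamond\varphi(\bar x)$ is the nonempty, convex, weak\* compact set with support function [11]
$$\varphi^\square(\bar x;v):=\sup_{v'\in X}\limsup_{t\downarrow0}\frac{\varphi(\bar x+t(v+v'))-\varphi(\bar x+tv')}{t}.$$
If $\varphi$ is Fréchet differentiable at $\bar x$, then $\partial^\diamond\varphi(\bar x)=\{\nabla\varphi(\bar x)\}$.

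**LEMMA 2.1.** *Let $\varphi$ be of either type, let $Z\subseteq X$ be compact and let $\epsilon>0$. There is $\delta>0$ such that, whenever $0<t<\delta$, $\ell\in Z$ and $\|x-\bar x-t\ell\|\le\delta t$, some $\xi\in\partial^\diamond\varphi(\bar x)$ satisfies*
$$|\varphi(x)-\varphi(\bar x)-t\langle\xi,\ell\rangle|\le\epsilon t.$$

*Proof.* The differentiable case is immediate. In the Lipschitz case the numbers $\langle\xi,\ell\rangle$ fill the interval $[-\varphi^\square(\bar x;-\ell),\varphi^\square(\bar x;\ell)]$. The choices $(v,v')=(\ell,0)$ and $(-\ell,\ell)$ show that the distance from $(\varphi(\bar x+t\ell)-\varphi(\bar x))/t$ to this interval tends to zero. The quotient and the endpoints have a common Lipschitz constant in $\ell$, so the convergence is uniform on $Z$. The Lipschitz property also allows us to replace $\bar x+t\ell$ by $x$. □

A vector $v$ is hypertangent to $W$ at $\bar w$ if $w+tv'\in W$ for all $w\in W$ near $\bar w$, all $v'$ near $v$ and all small $t>0$. If one exists, the hypertangents form the interior of $T(\bar w,W)$ [4, Theorem 2.4.8].

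For a closed convex cone $C$, the graph of its normal cone map is
$$\Lambda_C:=\{(u,n)\in C\times C^\circ:\langle u,n\rangle=0\}.$$
By Moreau's decomposition, $\omega_C(d):=(\Pi_Cd,\,d-\Pi_Cd)$ is a norm preserving homeomorphism of $R^m$ onto $\Lambda_C$, with inverse $(u,n)\mapsto u+n$. Exchanging the two components turns $\Lambda_C$ into $\Lambda_{C^\circ}$.

Put $\bar\omega:=(\bar y,\bar z)$ and $A(u,n):=(u,Qu+n)$. Then $A$ is invertible and $\mathcal M=\{b:A^tb\in M(C)\}$. The next lemma is a form of known results: it combines Zarantonello's expansion of the projection [18] with the lifting of the reduction map used in [10].

**LEMMA 2.2.** *Under* (B) *there is a homeomorphism $\theta$ from a neighborhood of $0$ in $\Lambda_C$ onto a neighborhood of $\bar\omega$ in $\Gamma$ such that $\theta(\omega)=\bar\omega+A\omega+o(|\omega|)$.*

*Proof.* Case 1, $\bar z=0$. As $t\downarrow0$, the sets $(D-\bar y)/t$ increase to a dense subset of $C$. Their projections are nonexpansive and converge pointwise to $\Pi_C$, hence uniformly on $\bar B$. Thus $\Pi_D(\bar y+d)=\bar y+\Pi_Cd+o(|d|)$, and we may take
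$$\theta(\omega_C(d)):=\big(\Pi_D(\bar y+d),\ \bar y+d-\Pi_D(\bar y+d)\big).$$

Case 2, $D$ is reducible at $\bar y$. Then $P=T(\bar y,D)$, $\bar z\in P^\circ$ and $T(\bar z,P^\circ)^\circ=C$. Apply Case 1 to the set $P^\circ$ at $(\bar z,0)$ and exchange the components. This gives a homeomorphism $\Lambda_C\to\Lambda_P$ of the form $\omega\mapsto(0,\bar z)+\omega+o(|\omega|)$.

Near $\bar y$ we have $N(y,D)=\nabla\Xi(y)^tN(\Xi(y),P)$. So the local $C^1$ diffeomorphism
$$(u,n)\mapsto\big(\Xi^{-1}(u),\ \nabla\Xi(\Xi^{-1}(u))^tn\big)$$
carries $\Lambda_P$ near $(0,\bar z)$ onto $\Gamma$ near $\bar\omega$. Its derivative at $(0,\bar z)$ is $A$. Let $\theta$ be the composition of the two maps. □

**LEMMA 2.3.** *For every closed convex cone $C$ and every $u\in C$,*
$$N(u,C)\times T(u,C)\subseteq N^F((u,0),\Lambda_C).\tag{2}$$
*Under* (B),
$$M(C)\subseteq\hat N(0,\Lambda_C)\subseteq A^t\hat N(\bar\omega,\Gamma).\tag{3}$$

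*Proof.* Let $p\in N(u,C)$ and $q=s(c-u)$, where $s\ge0$ and $c\in C$. For $(u',n')\in\Lambda_C$ we have $\langle c-u',n'\rangle\le0$, and therefore
$$\langle p,u'-u\rangle+\langle q,n'\rangle\le s\langle u'-u,n'\rangle\le s|(u'-u,n')|^2.$$
Such $q$ are dense in $T(u,C)$ and the Fréchet normal cone is closed, which proves (2).

Since $\Lambda_C$ is a cone, its Fréchet normals at any point belong to the closed set $\hat N(0,\Lambda_C)$. This gives the first inclusion in (3). By Lemma 2.2 the contingent cone to $\Gamma$ at $\bar\omega$ is $A\Lambda_C$. Limiting normals to the contingent cone of a closed set are limiting normals to the set [12, Proposition 6.27(a)], which gives the second inclusion. □

## 3. Proof of Theorem 1.1

The set of directions in $\Lambda_C$ along which a linear function increases need not be convex or even connected. The main step is to choose a convex part of this set which varies upper semicontinuously with the function, provided that the function lies outside $M(C)$.

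**LEMMA 3.1.** [Convex Sets of Ascent Directions] *For every closed convex cone $C\subseteq R^m$ there is a set-valued map $S_C:R^{2m}\Rightarrow R^m$, with closed graph and nonempty convex values, such that*
$$|d|\le|b|\quad\text{and}\quad\langle b,\omega_C(d)\rangle\ge\tfrac12d_{M(C)}(b)^2\qquad\forall d\in S_C(b).$$

*Proof.* For $b=(p,q)$ put $u:=\Pi_Cp$ and $r:=d_{M(C)}(p-u,q)$, and define
$$S_C(b):=\{u+n:\ n\in N(u,C),\ |n|\le r,\ \langle q,n\rangle\ge r^2\}.$$
The values are convex. The graph is closed because $u$ and $r$ are continuous in $b$ and $\Lambda_C$ is closed.

Let $n_0$ be the projection of $q$ onto $N(u,C)$. Then $q-n_0\in T(u,C)$ and $p-u\in N(u,C)$, so $(p-u,q-n_0)\in M(C)$. Hence $r\le|n_0|\le|q|$. If $r>0$, the vector $n=rn_0/|n_0|$ satisfies $\langle q,n\rangle=r|n_0|\ge r^2$. If $r=0$, take $n=0$. Thus $S_C(b)$ is nonempty.

For $d=u+n\in S_C(b)$ we have $\omega_C(d)=(u,n)$ and $|d|^2\le|u|^2+r^2\le|b|^2$. Finally,
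$$\langle p,u\rangle+\langle q,n\rangle\ge|u|^2+r^2\ge\tfrac12(|u|+r)^2\ge\tfrac12d_{M(C)}(b)^2.\qquad\square$$

Let $F=(F_1,\dots,F_\nu)$ be continuous near $\bar x$, with $F(\bar x)=0$ and each component Lipschitz near $\bar x$ or Fréchet differentiable at $\bar x$. Call $\mu\in R^\nu$ a *multiplier for $F$* if
$$0\in\sum_{i=1}^\nu\mu_i\partial^\diamond F_i(\bar x)+N(\bar w,W)\times\mathcal M.$$

**PROPOSITION 3.2.** *Assume* (B) *and that $W$ has a hypertangent at $\bar w$. Let $Y\subseteq R^\nu$ be compact and convex, and let $Y_0\subseteq Y$ be a nonempty closed set containing no multiplier for $F$. Then there are $c,\tau,\kappa_0>0$ with the following property. For every $t\in(0,\tau)$ and $e\in R^\nu$ there are $x\in\Omega$ and $\mu\in Y$ such that*

(i) $\|x-\bar x\|\le\kappa_0t$;

(ii) *$\mu$ maximizes $\langle\cdot,F(x)+te\rangle$ over $Y$;*

(iii) *if $\mu\in Y_0$, then $\langle\mu,F(x)\rangle\le-ct$.*

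*Proof.* Let $\Delta:=\prod_i\partial^\diamond F_i(\bar x)$, with the weak\* topology. For $(\mu,\xi)\in Y\times\Delta$ define $(a,b)\in E^*\times R^{2m}$ by
$$(a,b):=-\sum_i\mu_i\xi_i.$$

*Step 1: reduction to finite dimensions.* Consider the compact set of those $(\mu,\xi)\in Y_0\times\Delta$ for which $b\in\mathcal M$. On this set $a\notin N(\bar w,W)$, so $\langle a,v\rangle>0$ for some $v\in int\,T(\bar w,W)$. By compactness, finitely many such vectors suffice. Let $V$ be the convex hull of these vectors and $0$. The convex hull of the vectors alone is a compact set of hypertangents, so $\bar w+tV\subseteq W$ for all small $t$.

The left side of the following inequality is continuous and positive on $Y_0\times\Delta$. Hence there is $c>0$ such that
$$\max_{v\in V}\langle a,v\rangle+\tfrac12d_{M(C)}(A^tb)^2\ge2c\qquad\text{on }Y_0\times\Delta.\tag{4}$$
From now on only the restrictions of the $\xi_i$ to $\mathrm{span}\,V\times R^{2m}$ matter. We therefore regard $\Delta$ as a compact convex set in a finite dimensional space.

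*Step 2: approximation of $F$.* Let $\rho>0$ bound $|A^tb|$ on $Y\times\Delta$. For $(v,d)\in V\times\rho\bar B$ and small $t$ put
$$\ell(v,d):=(v,A\omega_C(d)),\qquad x_t(v,d):=(\bar w+tv,\ \theta(t\omega_C(d)))\in\Omega.$$
The map $x_t$ is continuous, and $x_t=\bar x+t\ell+o(t)$ uniformly in $(v,d)$. In particular (i) holds for all these points with a suitable $\kappa_0$.

Choose $\epsilon>0$ with $\epsilon\sum_i|\mu_i|\le c$ on $Y$. By Lemma 2.1, for all small $t$ the convex set
$$\Delta_t(v,d):=\{\xi\in\Delta:\ |F_i(x_t(v,d))-t\langle\xi_i,\ell(v,d)\rangle|\le\epsilon t\ \ \forall i\}$$
is nonempty for every $(v,d)$.

*Step 3: the fixed point.* On the compact convex set $Y\times\Delta\times V\times\rho\bar B$, consider the map which sends $(\mu,\xi,v,d)$ to
$$\operatorname*{argmax}_Y\langle\cdot,F(x_t(v,d))+te\rangle\ \times\ \Delta_t(v,d)\ \times\ \operatorname*{argmax}_V\langle a,\cdot\rangle\ \times\ S_C(A^tb).$$
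It has closed graph, and its values are nonempty convex subsets of its domain. By Kakutani's theorem it has a fixed point $(\mu,\xi,v,d)$. Put $x:=x_t(v,d)$. Then (ii) holds. If $\mu\in Y_0$, Lemma 3.1 and (4) give
$$\frac{\langle\mu,F(x)\rangle}{t}\le\sum_i\mu_i\langle\xi_i,\ell(v,d)\rangle+c=-\langle a,v\rangle-\langle A^tb,\omega_C(d)\rangle+c\le-c.\qquad\square$$

*Proof of Theorem 1.1.* The inclusion $\mathcal M\subseteq\hat N(\bar\omega,\Gamma)$ follows from (3). Suppose that (1) has no nonzero solution with the required signs.

Let the first $s$ components of $F$ be $f-f(\bar x)$ and the binding $g_i,\phi_k$. Replace each of these that is Fréchet differentiable at $\bar x$ by its linearization. Let the remaining components be the functions $h_j,\psi_l$ themselves. Then $F$ is continuous near $\bar x$, and Proposition 3.2 applies with
$$Y:=(R^s_+\times R^{J+L})\cap\bar B,\qquad Y_0:=\{\mu\in Y:|\mu|=1\}.$$
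Choose $e$ with its first $s$ entries equal to some $\delta>0$, its other entries zero, and $|e|<c$. For small $t$ let $x,\mu$ be given by the proposition.

If $F(x)+te\notin R^s_-\times\{0\}$, the maximum in (ii) is positive, and so $|\mu|=1$. Then (iii) gives
$$0<\langle\mu,F(x)+te\rangle\le(|e|-c)t<0,$$
which is impossible. Hence $h(x)=0$, $\psi(x)=0$ and $F_i(x)\le-\delta t$ for $i\le s$.

By (i), the linearization errors are $o(t)$, and the nonbinding constraints hold for small $t$. Thus $x$ is feasible and $f(x)<f(\bar x)$. Since $x\to\bar x$ as $t\downarrow0$, this contradicts local optimality. □

*Remark 2.* The proof uses $M(C)$ only through (3) and Lemma 3.1. By exchanging components, both also hold for
$$M'(C):=\{(p,q):(q,p)\in M(C^\circ)\}.$$
So Theorem 1.1 remains true with $M'(C)$, in general with different multipliers. If $C$ is a product of cones, either choice can be made on each factor, by taking the product of the maps in Lemma 3.1. Note that
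$$M(C)\subseteq C^\circ\times R^m,\qquad M'(C)\subseteq R^m\times C.\tag{5}$$
The intersection $M(C)\cap M'(C)=C^\circ\times C$ is the cone of strong stationarity.

## 4. Constraint Qualifications and the KKT Conditions

Let $\mathcal F$ be the feasible region of (P). With $g^+:=\max\{g,0\}$, define the residual
$$\varrho(x):=\sum_{i\in I(\bar x)}g_i^+(x)+\sum_j|h_j(x)|+\sum_{k\in K(\bar x)}\phi_k^+(x)+\sum_l|\psi_l(x)|.$$
Conditions (ii) and (iii) below follow respectively from calmness and metric regularity as defined in [15, §4].

**THEOREM 4.1.** [KKT Condition] *Under the assumptions of Theorem 1.1, inclusion* (1) *holds with $\lambda=1$ in each of the following cases:*

(i) *the only solution of* (1) *with $\lambda=0$, $\alpha\ge0$, $\gamma\ge0$ is zero;*

(ii) *for some $\kappa>0$, $f(x)+\kappa\varrho(x)\ge f(\bar x)$ for all $x\in\Omega$ near $\bar x$;*

(iii) *for some $\kappa_1>0$, $d_{\mathcal F}(x)\le\kappa_1\varrho(x)$ for all $x\in\Omega$ near $\bar x$.*

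*In cases* (ii) *and* (iii) *the $h_j$ need not be continuous near $\bar x$.*

*Proof.* Case (i) follows from Theorem 1.1. In the other cases there is $\kappa>0$ such that
$$f(x)-f(\bar x)+\kappa\varrho(x)\ge-o(\|x-\bar x\|),\qquad x\in\Omega.\tag{6}$$
This is clear under (ii). Under (iii), choose $x'\in\mathcal F$ with $\|x'-x\|\le\kappa_1\varrho(x)+\|x-\bar x\|^2$. Since $\varrho(x)=O(\|x-\bar x\|)$, we have $\|x'-\bar x\|=O(\|x-\bar x\|)$. For either type of objective there is then a constant $L_f$ with
$$f(\bar x)\le f(x')\le f(x)+L_f\|x'-x\|+o(\|x-\bar x\|),$$
and (6) follows.

Inequality (6) is preserved when all the differentiable functions are replaced by their linearizations. Make this replacement, define $F$ as in §3, and put
$$Y=Y_0:=\{1\}\times[0,\kappa]^{s-1}\times[-\kappa,\kappa]^{J+L}.$$
The left side of (6) equals $\max_{\mu\in Y}\langle\mu,F(x)\rangle$. If $Y$ contained no multiplier, Proposition 3.2 with $e=0$ would give points $x\in\Omega$ with $\|x-\bar x\|\le\kappa_0t$ at which this maximum is at most $-ct$. This contradicts (6). □

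Condition (i) is implied by the usual qualification, which excludes nonzero abnormal multipliers in the whole limiting normal cone. Under the usual qualification we also obtain a Lyusternik theorem without strict differentiability.

**THEOREM 4.2.** [Tangent Cone to the Constraint Region] *Let $W=E$ be Euclidean, let* (B) *hold, and let $C$ be $C^2$-cone reducible at each of its points. Let $h:X\to R^J$ be continuous near $\bar x$ and Fréchet differentiable at $\bar x$, with $h(\bar x)=0$. Suppose that $-\nabla h(\bar x)^t\beta\in\hat N(\bar x,\Omega)$ only for $\beta=0$. Then the contingent cone to $\Omega\cap h^{-1}(0)$ at $\bar x$ is*
$$\{\ell\in E\times A\Lambda_C:\nabla h(\bar x)\ell=0\}.$$

The reducibility assumptions hold when $D$ is a product of polyhedra, second order cones and semidefinite cones, since $C$ is then again such a product.

*Proof.* Every contingent direction belongs to the displayed set. Conversely, let $\ell_0=(v_0,A\omega_0)$ belong to it. Apply Lemma 2.2 to $\Lambda_C$ at $\omega_0$, and denote the resulting objects by $C_1,A_1,\theta_1$.

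Write $(a,b):=-\nabla h(\bar x)^t\beta$ and $b_1:=A_1^tA^tb$. We have $\hat N(\omega_0,\Lambda_C)\subseteq\hat N(0,\Lambda_C)$, so two applications of (3) show that $b_1\in M(C_1)$ implies $b\in\hat N(\bar\omega,\Gamma)$. By the qualification and compactness, there is $c>0$ such that
$$|a|^2+\tfrac12d_{M(C_1)}(b_1)^2\ge2c\qquad\text{whenever }|\beta|=1.$$

Let $\rho$ bound $|a|$ and $|b_1|$ for $|\beta|\le1$. For $|v|,|d|\le\rho$ put
$$x:=\big(\bar w+t(v_0+sv),\ \theta(t\,\theta_1(s\,\omega_{C_1}(d)))\big)\in\Omega.$$
Choose first $s>0$ and then $t>0$ sufficiently small. Since $\nabla h(\bar x)\ell_0=0$, we have, uniformly in $(v,d)$,
$$\big|h(x)/(ts)-\nabla h(\bar x)(v,AA_1\omega_{C_1}(d))\big|\le c.$$
By Kakutani's theorem the map
$$(\beta,v,d)\mapsto\operatorname*{argmax}_{\bar B}\langle\cdot,h(x)\rangle\times\{a\}\times S_{C_1}(b_1)$$
has a fixed point. If $h(x)\ne0$ there, then $|\beta|=1$ and $0<\langle\beta,h(x)\rangle/(ts)\le-2c+c$, which is impossible. Hence $h(x)=0$.

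Finally, $\limsup_{t\downarrow0}|x-\bar x-t\ell_0|/t=O(s)$. Letting $s\downarrow0$ shows that $\ell_0$ is a contingent direction. □

## 5. Explicit Forms and Sharpness of the Rule

Let $S^n$ be the space of symmetric matrices with the trace inner product, and $S^n_+$ the positive semidefinite cone.

**PROPOSITION 5.1.** *If $C$ is a second order cone, then*
$$M(C)=\big((-C)\times C\big)\cup\{(p,q):-p\in bd\,C,\ \langle p,q\rangle\le0\}.$$
*If $C=S^n_+$, then*
$$M(C)=\{(p,q):p\preceq0,\ pqp\succeq0\},\qquad M'(C)=\{(p,q):q\succeq0,\ qpq\preceq0\}.$$

*Proof.* For the second order cone, $u=0$ gives the first set and the points $u\neq0$ give the second.

For $S^n_+$, the cone $N(u,C)$ consists of the $p\preceq0$ with range in $\ker u$, and $T(u,C)$ consists of the $q$ whose quadratic form is nonnegative on $\ker u$. Given $p\preceq0$, the weakest condition on $q$ arises when $\ker u$ is the range of $p$, and it reads $pqp\succeq0$. In both cases the union over $u$ is closed. The formula for $M'(C)$ follows by symmetry. □

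For a general point of the semidefinite complementarity set, choose an orthonormal basis in which $\bar y+\bar z=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. Label the blocks $+,0,-$ by the signs of the $\sigma_i$. A reduction map $\Xi$ is obtained from $y-\bar y$ by replacing the diagonal block complementary to $y_{++}$ with the Schur complement of $y_{++}$. This gives
$$C=\{u:u_{00}\succeq0,\ u_{0-}=0,\ u_{--}=0\}.$$
It also gives $(Qu)_{ij}=(Qu)_{ji}=-(\sigma_j/\sigma_i)u_{ij}$ for $\sigma_i>0>\sigma_j$, all other entries being zero. Hence $\mathcal M$ is described by
$$\begin{gathered}p_{++}=0,\quad p_{+0}=0,\quad q_{0-}=0,\quad q_{--}=0,\\ \sigma_ip_{ij}=\sigma_jq_{ij}\quad(\sigma_i>0>\sigma_j),\\ p_{00}\preceq0,\quad p_{00}q_{00}p_{00}\succeq0.\end{gathered}$$

The following example shows that Theorem 1.1 can reject an M-stationary point.

**Example.** Let $C=S^2_+$ and consider
$$\min\ 4y_{22}+3z_{11}+z_{22}\quad\text{s.t.}\quad \mathrm{tr}(y+z)=0,\quad(y,z)\in\Lambda_C.$$
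At the origin, with $\lambda=1$ and $s:=-\beta$, the normal vector in (1) must be
$$p=\mathrm{diag}(s,s-4),\qquad q=\mathrm{diag}(s-3,s-1).$$
For $s=3$ it lies in $M'(C)\subseteq\hat N(0,\Lambda_C)$, so the origin is M-stationary.

However, $p\preceq0$ requires $s\le0$, and then $(pqp)_{22}<0$. For $\lambda=0$, the vector $s(\mathrm{Id},\mathrm{Id})$ lies in $M(C)$ only when $s=0$. So the origin fails the condition of Theorem 1.1. Indeed, the objective decreases along the feasible ray through $y=\mathrm{diag}(1,0)$, $z=\mathrm{diag}(0,-1)$.

For the orthant, piecewise M-stationarity provides, for each branch of the complementarity set, a multiplier that is both a limiting normal and polar to that branch [8, 14]. For $C=S^n_+$ the branches are the convex cones
$$\Lambda^U:=\{(y,z):y\succeq0,\ z\preceq0,\ \mathrm{range}\,y\subseteq U,\ \mathrm{range}\,z\subseteq U^\perp\},$$
where $U$ is a subspace of $R^n$.

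**THEOREM 5.2.** [Piecewise M-Stationarity for the Semidefinite Cone] *Let $D=C=S^n_+$, $E=\{0\}$ and $\bar x=0$. The Fritz John condition with $\hat N(0,\Lambda_C)\cap(\Lambda^U)^\circ$ in place of $\mathcal M$ is necessary for local optimality in all problems satisfying* (A) *if and only if $U=R^n$ or $U=\{0\}$. For every other $U$ it fails in a problem with a linear objective and one linear equation.*

*Proof.* For $U=R^n$ and $U=\{0\}$, use Theorem 1.1, Remark 2 and (5).

Otherwise choose unit vectors $a_1\in U$ and $a_2\in U^\perp$, put $a:=(a_1+a_2)/\sqrt2$, and consider
$$\min\ f(y,z):=\tfrac54\mathrm{tr}\,y-\langle a,(y-z)a\rangle\quad\text{s.t.}\quad\mathrm{tr}(y+z)=0,\quad(y,z)\in\Lambda_C.$$
At a feasible point, $y$ and $-z$ are positive semidefinite with orthogonal ranges and equal traces. So the largest eigenvalue of $y-z$ is at most $\mathrm{tr}\,y$. Hence $f\ge\frac14\mathrm{tr}\,y$, and the origin is optimal.

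The normal vector in the Fritz John condition has the form
$$p=\lambda(aa^t-\tfrac54\mathrm{Id})+s\,\mathrm{Id},\qquad q=-\lambda aa^t+s\,\mathrm{Id},$$
with $\lambda\ge0$ and $(\lambda,s)\neq0$. Polarity to $\Lambda^U$ gives $\langle a_1,pa_1\rangle\le0\le\langle a_2,qa_2\rangle$, that is, $\lambda/2\le s\le3\lambda/4$. We may therefore take $\lambda=1$. Then $\langle a,pa\rangle>0>\langle a,qa\rangle$, so $p\notin C^\circ$ and $q\notin C$.

Suppose that $(p,q)$ is a limit of Fréchet normals $(p^k,q^k)$ at points $(y^k,z^k)\in\Lambda_C$. If $z^k=0$, the inclusion $C\times\{0\}\subseteq\Lambda_C$ gives $p^k\in C^\circ$. Similarly, $y^k=0$ gives $q^k\in C$. Hence $y^k$ and $z^k$ are both nonzero for large $k$.

The two components can be scaled independently within $\Lambda_C$, so $\langle p^k,y^k\rangle=\langle q^k,z^k\rangle=0$. Normalize their traces to $1$ and $-1$ and pass to a convergent subsequence. The limit is a feasible point $(y,z)$ with
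$$0=\langle p,y\rangle+\langle q,z\rangle=-f(y,z)\le-\tfrac14,$$
a contradiction. □

*Proof of Theorem 1.2.* Since $M_0$ is closed, there are $u\in C$ and $b\in N(u,C)\times T(u,C)$ with $r:=d_{M_0}(b)>0$.

Case 1, $u=0$. Then $b\in C^\circ\times C$, so the origin minimizes $-\langle b,\omega\rangle$ over $\Lambda_C$. The Fritz John condition with $M_0$ would give $b\in M_0$, which is false.

Case 2, $u\ne0$. We may assume $|u|=1$. Put $\omega_0:=(u,0)$, so that $\langle b,\omega_0\rangle=0$, and let $e_1,\dots,e_{2m-1}$ be an orthonormal basis of $\omega_0^\perp$. For $\delta\in(0,1)$ consider
$$\min\ \big\langle\tfrac{r\delta}3\omega_0-b,\ \omega\big\rangle\quad\text{s.t.}\quad\langle\pm e_i-\delta\omega_0,\omega\rangle\le0\ \ \forall i,\qquad\omega\in\Lambda_C.$$
Every nonzero feasible point is a positive multiple of a feasible $\omega$ with $\langle\omega_0,\omega\rangle=1$. Such an $\omega$ satisfies $|\omega-\omega_0|\le\sqrt{2m}\,\delta$. By (2), if $\delta$ is small enough, all these points satisfy
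$$\langle b,\omega\rangle=\langle b,\omega-\omega_0\rangle\le r\delta/3.$$
Thus the origin is optimal.

Suppose that the Fritz John condition holds with multipliers $\lambda,\alpha_i^\pm\ge0$ and a normal vector $b'\in M_0$. With $\sigma:=\sum_i(\alpha_i^++\alpha_i^-)$ we have
$$b'=\lambda b+\delta\big(\sigma-\tfrac{\lambda r}3\big)\omega_0-\sum_i(\alpha_i^+-\alpha_i^-)e_i.$$
Since $M_0\subseteq M(C)$, (5) gives $\langle b',\omega_0\rangle\le0$, that is, $\sigma\le\lambda r/3$. The multipliers are not all zero, so we may take $\lambda=1$. Then
$$|b'-b|\le\delta r/3+r/3<r,$$
which contradicts the definition of $r$. □

## REFERENCES

[1] M. Benko and H. Gfrerer, *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization **66** (2017), pp. 61-92.

[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

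[3] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. **45** (2007), pp. 2054-2064.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[5] S. Di, *Classical optimality conditions under weaker assumptions*, SIAM J. Optim. **6** (1996), pp. 178-197.

[6] C. Ding, D. Sun and J.J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Math. Programming **147** (2014), pp. 539-579.

[7] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), pp. 229-236.

[8] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623.

[9] A.D. Ioffe, *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming **58** (1993), pp. 137-145.

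[10] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[11] P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris Sér. I **298** (1984), pp. 269-272.

[12] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] H.J. Sussmann, *On the validity of the transversality condition for different concepts of tangent cone to a set*, Proc. 45th IEEE Conference on Decision and Control, 2006.

[14] K. Wang and L.T. Biegler, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389.

[15] J.J. Ye, *Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity*, SIAM J. Control Optim. **39** (2001), pp. 1441-1460.

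[16] J.J. Ye, *Nondifferentiable multiplier rules for optimization and bilevel optimization problems*, SIAM J. Optim. **15** (2004), pp. 252-274.

[17] J.J. Ye and J. Zhou, *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints*, SIAM J. Optim. **26** (2016), pp. 2820-2846.

[18] E.H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 237-424.
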